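\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\bE}{\mathbf E}
\newcommand{\He}{\operatorname{He}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}

\title{How many replicas detect the coupling law of the critical SK model?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{82B44; 60K35, 62F05}

\begin{document}

\begin{abstract}
We determine how many Gibbs samples of the critical zero-field
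Sherrington--Kirkpatrick model are needed to decide whether its hidden
couplings are Gaussian. Let the alternative be a bounded symmetric
variance-one law whose moments first differ from the Gaussian moments at
order $k$. The threshold is $N^{1-2/k}$ replicas, which is $\sqrt N$ for fair
signs. At the threshold, the log-likelihood ratio of the two
disorder-averaged replica laws is asymptotically Gaussian with an explicit
variance, and we identify an optimal test. The same conclusions hold for
inverse temperatures that converge to a limit in $(0,1]$ and are at most
$1+N^{-1/k-\delta}$ for some $\delta>0$. This range extends past the critical
window on the low-temperature side. We also prove a finite-volume comparison
at every temperature, with explicit dependence on the number of replicas. It
does not determine the threshold at a fixed temperature below the critical one.
\end{abstract}

\maketitle

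\section{The replica threshold and its critical form}

A fixed number of Gibbs samples from the critical Sherrington--Kirkpatrick
(SK) model cannot reveal the law of the couplings. Pei~\cite[Theorem~1.1]{Pei}
proves this in a strong form, which allows every bounded function of the
samples as a test. Sufficiently many samples, on the other hand, determine
the couplings themselves. We ask where this universality ends as the number
$r$ of replicas grows with the number $N$ of spins. For fair signs the answer
is $r\asymp\sqrt N$. At that scale the Fisher information about any one
coupling, which is at most $r/N$, still tends to zero.

Earlier comparisons were designed for fixed $r$. The proof in~\cite{Pei},
which builds on Talagrand~\cite{TalBernoulli} and Yu-Ting Chen~\cite{Chen},
gives an error of order $r^4\E\av{R_{12}^2}+r^6/N$ when its constants are
tracked. At criticality this covers $r=o(N^{1/6})$. When $k-1$ moments match,
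the bound of Auffinger and Wei-Kuo Chen~\cite[Theorem~3]{AC} covers
$r=o(N^{1/2-2/k})$ at every temperature. Neither result addresses detection.
Statistical work on the SK model has treated estimation of the temperature
from known couplings~\cite{Chatterjee} and recovery of the
couplings~\cite{CK}. Yasuda and Obuchi~\cite{YO} approximate the
disorder-averaged likelihood by the replica method. Moment matching and
Hermite expansions are standard for Gaussian mixtures~\cite{CaiLow}, and the
exponent $1-2/k$ also occurs in the estimation of spectral moments of a
covariance matrix~\cite{KV}.

Let $N\ge2$ and $\beta>0$, and put $a=\beta/\sqrt N$ and $M=\binom N2$. For an
edge $e=\{i,j\}$ of the complete graph and $\sigma\in\{-1,1\}^N$, write
$b_e(\sigma)=\sigma_i\sigma_j$. The model is
\begin{equation}\label{eq:model}
 H(\sigma)=a\sum_eJ_eb_e(\sigma),\qquad
 Z=2^{-N}\sum_\sigma e^{H(\sigma)},\qquad
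 G_J(\sigma)=\frac{e^{H(\sigma)}}{2^NZ}.
\end{equation}
Brackets $\av\cdot$ average over independent samples
$\sigma^1,\sigma^2,\dots$ from $G_J$, and $R_{12}=\sigma^1\cdot\sigma^2/N$.
Let $\gamma$ be the standard Gaussian law and let $\nu$ be a compactly
supported symmetric law of variance one. Define
\[
 k=\min\Bigl\{j:\int x^j\,d\nu\ne\int x^j\,d\gamma\Bigr\},\qquad
 \Delta=\int x^k\,d\nu-\int x^k\,d\gamma .
\]
Then $k$ is finite, even and at least four. We write $\E_G$ and $\E_\nu$ for
independent couplings with law $\gamma$ and $\nu$. An observer who sees
$X=(\sigma^1,\dots,\sigma^r)$, but not $J$, must distinguish the laws
\[
 P^G(X)=\E_GL(J,X),\qquad P^\nu(X)=\E_\nu L(J,X),\qquad
 L(J,X)=\prod_{\ell=1}^rG_J(\sigma^\ell).
\]
The Gaussian overlap norms are $q_p=(\E_G\av{|R_{12}|^p})^{1/p}$. For $p\ge2$
they lie in $[N^{-1/2},1]$.

\begin{theorem}[Finite-volume bound]\label{thm:finite}
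For every $\nu$ as above and every $\beta_1<\infty$ there is a constant $C$
such that, for $0<\beta\le\beta_1$, $N\ge2$ and $r\ge1$, with $q=q_{16k}$,
\begin{equation}\label{eq:finite}
 \TV(P^\nu,P^G)\le CN\Bigl(\frac rN\Bigr)^{k/2}
 +CN^{2-k/2}\bigl(rq^2+(rq^2)^{k/2}\bigr).
\end{equation}
In particular, $\TV(P^\nu,P^G)\le C(rq^2+r^2/N)$ when $k=4$.
\end{theorem}

This bound uses a higher overlap moment than the one in~\cite{Pei}, in return
for its dependence on $r$. Since $q\le1$, it shows that $o(N^{1-4/k})$
replicas are insufficient at every fixed temperature. Our main result says
that the first term in~\eqref{eq:finite} gives the true threshold at the
critical point and somewhat beyond it. Let $\Phi$ be the standard normal
distribution function and $\He_n$ the monic Hermite polynomials for $\gamma$.

\begin{theorem}[Replica threshold]\label{thm:threshold}
Suppose that $\beta=\beta_N\to\beta_*\in(0,1]$ and that, for some $\delta>0$
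and all large $N$,
\begin{equation}\label{eq:range}
 \beta_N\le1+N^{-1/k-\delta}.
\end{equation}
If $r/N^{1-2/k}\to\alpha\in[0,\infty]$, then
\begin{equation}\label{eq:profile}
 \TV(P^\nu,P^G)\longrightarrow2\Phi(|\theta|/2)-1,\qquad
 \theta=\frac{\Delta\,\beta_*^k\,\alpha^{k/2}}{\sqrt{2\,k!}},
\end{equation}
where the limit is one for $\alpha=\infty$. For $0<\alpha<\infty$, set
\[
 \lambda=\beta_*^k\alpha^{k/2}\sqrt{k!/2},\qquad
 \psi_N(X)=\frac1\lambda\sum_e\frac{\E_G[\He_k(J_e)L(J,X)]}{P^G(X)}.
\]
Then $\psi_N$ converges in law to $\mathcal N(0,1)$ under $P^G$ and to
$\mathcal N(\theta,1)$ under $P^\nu$. In probability under either law,
\begin{equation}\label{eq:LAN}
 \log\frac{P^\nu(X)}{P^G(X)}-\theta\psi_N(X)+\frac{\theta^2}2\longrightarrow0.
\end{equation}
\end{theorem}

By~\eqref{eq:LAN} and the Neyman--Pearson lemma, thresholding $\psi_N$ is an
asymptotically optimal test. This statistic is the posterior mean, under the
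Gaussian prior, of a Hermite moment of the couplings. It depends on $\nu$ only
through $k$. We do not address the cost of computing it.

Every even $k\ge4$ occurs, as the Gauss--Hermite quadrature law with $k/2$
nodes shows. The examples of~\cite{Pei} already contain two exponents.

\begin{corollary}[Critical examples]\label{cor:critical}
Let $\beta=1$, and let $\nu$ give mass $p/2$ to each of $\pm p^{-1/2}$ and mass
$1-p$ to zero, where $p\in(0,1]$ is fixed. Then
\[
 \TV(P^\nu,P^G)\longrightarrow
 \begin{cases}
 2\Phi\bigl(|p^{-1}-3|\,\alpha^2/(8\sqrt3)\bigr)-1,
   &p\ne1/3,\quad r/N^{1/2}\to\alpha,\\[2pt]
 2\Phi\bigl(\alpha^3/(4\sqrt{10})\bigr)-1,
   &p=1/3,\quad r/N^{2/3}\to\alpha.
 \end{cases}
\]
\end{corollary}

Indeed, $(k,\Delta)=(4,p^{-1}-3)$ in the first case and $(6,-6)$ in the second.
Fair signs correspond to $p=1$.

Du and Huang~\cite[Theorem~1.5(a)]{DHFree} prove that
$\E_G\av{e^{cN^{1/3}|R_{12}|}}\le2$ at $\beta=1$, for some $c>0$ and large $N$.
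With this estimate, Theorem~\ref{thm:finite} gives the critical rate
$C(rN^{-2/3}+r^2/N)$ for $k=4$. The proofs of the two theorems use neither this
estimate nor their limit law for the overlap~\cite{DHOverlap}.

The exponent has a simple heuristic explanation. If each coupling were observed
separately through Gaussian noise, with signal-to-noise ratio $\beta^2r/N$, the
$M$ observations would reveal the $k$th moment when $M(r/N)^k\asymp1$. At
criticality this picture is far from literal. The correlations $\av{b_e}$ have
root mean square of order $N^{-1/3}$~\cite{DHFree}, whereas the direct effect
of $J_e$ has order $N^{-1/2}$. We must show that these collective fluctuations
neither reveal the coupling law sooner nor conceal it.

We interpolate along the mixture used in~\cite{Pei}, but differentiate the
likelihood rather than a test function. Section~\ref{sec:correlations} bounds
spin correlations along the mixture, and Section~\ref{sec:derivatives} deduces
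Theorem~\ref{thm:finite}. Section~\ref{sec:pairing} shows that derivatives of
all orders are asymptotically Hermite polynomials in a single score. This score
depends on the hidden couplings. Section~\ref{sec:score} proves that the
replicas nevertheless determine it, and Section~\ref{sec:limit} sums the
Hermite series. Constants $c,C>0$ may change from line to line. They never
depend on $N$, $r$ or the interpolation parameter.

\section{Overlap tails and spin correlations}\label{sec:correlations}

\subsection{A cubic overlap bound}

In this subsection the couplings are Gaussian. The next estimate is weaker than
that of~\cite{DHFree} at $\beta=1$, but it covers the range~\eqref{eq:range}.
Its ingredients are the Guerra--Talagrand two-replica interpolation,
Talagrand's lower-deviation argument (see~\cite{TalBook} for both), and a
differential inequality in the spirit of Guerra and Toninelli~\cite{GT}. A
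cubic bound for a reweighted overlap law appears in~\cite{CLSX}.

\begin{proposition}[Overlap tails]\label{prop:overlap}
Fix $0<\kappa\le1/4$, $0<\delta<1/28$ and $0<\beta_0\le1/2$, and put
$\eta=N^{-\kappa-\delta}$. Uniformly in $\beta\in[\beta_0,1+\eta]$, for large $N$,
\begin{equation}\label{eq:overlap}
 \E_G\log\av{e^{cN|R_{12}|^3}}\le CN\eta^3,\qquad
 q_p\le C_pN^{-\kappa-\delta/4}\quad(p\ge1).
\end{equation}
\end{proposition}

\begin{proof}
Write $\E=\E_G$, $\bar Z=Z/\E Z$ and $D(\beta)=-\E\log\bar Z$. Here
$\log\E Z=\beta^2(N-1)/4$. For each of the $N+1$ possible overlap values $x$, let
$Y(x)=\bar Z^2\av{\mathbf 1\{R_{12}=x\}}$. We first prove
\begin{equation}\label{eq:fractional}
 \E\,Y(x)^{3/4}\le C\exp\bigl(CN\eta^3-cN|x|^3\bigr).
\end{equation}
By spin-flip symmetry we may take $x\ge0$. Two uniform configurations have
overlap $x$ with probability at most $\exp(-N(x^2/2+x^4/12))$. Hence
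\begin{equation}\label{eq:second}
 \E\,Y(x)\le\exp\bigl(N(\beta^2-1)x^2/2-Nx^4/12\bigr).
\end{equation}

For small $x$, take independent $y_i\sim\mathcal N(0,v)$ with $v=\beta^2x$, and set
\[
 Z_t=4^{-N}\sum_{\sigma^1\cdot\sigma^2=Nx}\exp\sum_{\ell=1}^2
 \Bigl(\sqrt t\,H(\sigma^\ell)+\sqrt{1-t}\;y\cdot\sigma^\ell\Bigr),\qquad
 \varphi(t)=\tfrac43\log\E Z_t^{3/4}.
\]
The covariance of the process at $t=1$ minus that at $t=0$ is
\[
 \mathcal C(\boldsymbol\sigma,\boldsymbol\tau)=\frac{N\beta^2}2\sum_{\ell,\ell'=1}^2
 \Bigl[\Bigl(\frac{\sigma^\ell\cdot\tau^{\ell'}}N-x\Bigr)^2-x^2\Bigr]-2\beta^2 .
\]
By Gaussian integration by parts, $\varphi'(t)$ is an average of
$\frac12\mathcal C(\boldsymbol\sigma,\boldsymbol\sigma)
-\frac18\mathcal C(\boldsymbol\sigma,\boldsymbol\tau)$ under a probability
measure on constrained pairs. Discarding the squares in the second term gives
$\varphi'(t)\le\frac12N\beta^2((1-x)^2-\frac32x^2)$. Dropping the constraint at
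$t=0$ gives
\[
 \varphi(0)\le\tfrac43N\log\E\cosh^{3/2}y_1
 =N\bigl(v+v^2/4-v^3/12+O(v^4)\bigr).
\]
Since $Z_1=(\E Z)^2Y(x)$, we obtain
\[
 \tfrac43\log\E\,Y(x)^{3/4}\le\frac{\beta^2}2
 +N\Bigl(\frac{\beta^2(\beta^2-1)}4x^2-\frac{\beta^6}{12}x^3+Cx^4\Bigr).
\]
Use this below a small fixed $x_0$, and use~\eqref{eq:second} with Jensen's
inequality above $x_0$. As $\beta^2-1\le3\eta$, Young's inequality
gives~\eqref{eq:fractional}.

We next record a lower-deviation principle. Suppose that
$\mathcal A=\{J:\log\bar Z\ge-t,\ \av{R_{12}^2}\le z^2\}$ has probability at
least $N^{-2}$. The function $\log Z$ is convex in $J$, and
$|\nabla\log Z|^2\le\beta^2N\av{R_{12}^2}$. Together with Gaussian
concentration this gives
\begin{equation}\label{eq:lower}
 \log\bar Z\ge-t-\beta z\sqrt N\operatorname{dist}(J,\mathcal A),\qquad
 \mathbb P\bigl(\operatorname{dist}(J,\mathcal A)>u\bigr)\le N^2e^{-u^2/4}.
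\end{equation}
At $\beta=1-\eta$, inequality~\eqref{eq:second} implies
$\E[\bar Z^2\langle e^{\eta NR_{12}^2/2}\rangle]\le N+1$. By the
Paley--Zygmund and Markov inequalities, the event that $\bar Z\ge1/2$ and
$\langle e^{\eta NR_{12}^2/2}\rangle\le N^4$ has probability at least $N^{-2}$.
Thus~\eqref{eq:lower} applies with $t=\log2$ and $z^2=8\log N/(\eta N)$. Since
$\kappa+\delta<2/7$, it yields
\begin{equation}\label{eq:start}
 D(1-\eta)\le C\eta^{-1/2}\log N\le CN\eta^3.
\end{equation}

Jensen's inequality, subadditivity of $u\mapsto u^{3/4}$
and~\eqref{eq:fractional} show that
\[
 cN\E\av{|R_{12}|^3}\le\E\log\av{e^{cN|R_{12}|^3}}
 \le2D+\tfrac43\log\sum_xe^{3cN|x|^3/4}\,\E\,Y(x)^{3/4}\le2D+CN\eta^3 .
\]
Integration by parts gives $0\le D'(\beta)\le\frac12\beta N\E\av{R_{12}^2}$.
Therefore $(D/N+\eta^3)^{1/3}$ has a bounded derivative on $[1-\eta,1+\eta]$.
By~\eqref{eq:start} and monotonicity, $D\le CN\eta^3$ throughout
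$[\beta_0,1+\eta]$. This proves the first estimate in~\eqref{eq:overlap}, and
also $\E\av{R_{12}^2}\le C\eta^2$.

Finally, $\E(\log\bar Z)_-\le D+1$. So at every $\beta$ in the range,
\eqref{eq:lower} applies with $t=CN\eta^3$ and $z=C\eta$. Outside an event of
probability $N^2e^{-(\log N)^2/4}$, we have $\log\bar Z\ge-t_*$, where
$t_*=CN\eta^3+C\eta\sqrt N\log N$. Then
$\av{\mathbf 1\{R_{12}=x\}}\le e^{3t_*/2}Y(x)^{3/4}$. For
$x_*=N^{-\kappa-\delta/4}$, the condition $\kappa\le1/4$ gives
$t_*=o(Nx_*^3)$. By~\eqref{eq:fractional}, $\E\av{\mathbf 1\{|R_{12}|\ge x_*\}}$
decays faster than every power of $N$. The second estimate follows.
\end{proof}

\subsection{Correlations along the mixture}

For $0\le s\le1$, let $\E_s$ refer to independent couplings with law
$\rho_s=(1-s)\gamma+s\nu$, and let $\norm\cdot_p$ be the corresponding $L^p$
norm. Assume only that $\beta\le\beta_1$. We use the positive comparison
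of~\cite[Lemma~2.1]{Pei}: for a nonnegative function $A$ of two replicas,
\begin{equation}\label{eq:positive}
 \E_s\av A\le C\,\E_G\av A .
\end{equation}
It is stated there for $\beta=1$, and the proof is the same here. If $f(x)$ is
$\av A$ with one coupling set to $x$, then $|f^{(4)}|\le Ca^4f$ and
$f(x)\le e^{4a|x-y|}f(y)$. Taylor's formula gives
$|\int f\,d(\nu-\gamma)|\le Ca^4\int f\,d\rho_s$. One then sums over the edges
and applies Gronwall's inequality.

\begin{lemma}[Spin correlations]\label{lem:spin}
Let $S$ be a set of $n\ge1$ sites and $\sigma_S=\prod_{i\in S}\sigma_i$. For
$p\ge1$ and $0\le s\le1$,
\[
 \norm{\av{\sigma_S}}_p\le C_{n,p}\,q_{2np}^{\,n/2}.
\]
\end{lemma}

\begin{proof}
We may assume that $N$ is large. Let $\mathcal E$ be the set of edges meeting
$S$, and let $\av\cdot_-$ be the Gibbs average with their couplings set to zero.
Put $V=\exp(a\sum_{e\in\mathcal E}J_eb_e)$. By Jensen's inequality, the average
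of $V$ over the spins in $S$ is at least one, whatever the other spins are. Thus
$\av V_-\ge1$, and $|\av{\sigma_S}|\le\Gamma|Y|$, where
\[
 \Gamma=\prod_{e\in\mathcal E}\cosh(aJ_e),\qquad
 Y=\Bigl\langle\sigma_S\prod_{e\in\mathcal E}\bigl(1+b_e\tanh(aJ_e)\bigr)\Bigr\rangle_-.
\]
Since $|\mathcal E|\le nN$ and $\E_s\cosh(maJ_e)\le e^{C_m/N}$, all moments of
$\Gamma$ and of $\av V_-$ are bounded.

Condition on the couplings outside $\mathcal E$. Then $Y$ is a multilinear
polynomial in the independent symmetric variables $\tanh(aJ_e)$. Apply Bonami's
inequality~\cite[Chapter~9]{OD} to their signs and Minkowski's inequality to
their magnitudes. With $\zeta=(2p-1)\norm{\tanh(aJ_e)}_{2p}^2\le C/N$,
$b_A=\prod_{e\in A}b_e$ and $\tau_i=\sigma_i^1\sigma_i^2$, the squared
conditional $L^{2p}$ norm of $Y$ is at most
\begin{equation}\label{eq:bonami}
 \sum_{A\subset\mathcal E}\zeta^{|A|}\av{\sigma_Sb_A}_-^2
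 =\Bigl\langle\tau_S\prod_{e\in\mathcal E}\bigl(1+\zeta b_e(\tau)\bigr)\Bigr\rangle_-.
\end{equation}
Let $R^-=N^{-1}\sum_{j\notin S}\tau_j$ and $\tanh\mu=\zeta$. For $i\in S$,
\[
 \prod_{j\notin S}(1+\zeta\tau_i\tau_j)=(\cosh\mu)^{n-N}e^{\mu N\tau_iR^-}.
\]
The average of this factor over $\tau_i$ is $O(1)$, and it is $O(|R^-|)$ if the
factor is first multiplied by $\tau_i$. Now expand~\eqref{eq:bonami} over the
edges inside $S$. A term with $m$ such edges has coefficient $\zeta^m$ and
contains an odd power of $\tau_i$ for at least $n-2m$ sites $i\in S$.
Hence~\eqref{eq:bonami} is at most $C\langle(|R^-|+N^{-1/2})^n\rangle_-$. It
follows that $\E_s|Y|^{2p}\le C\E_s\av f_-$ for $f=(|R^-|+N^{-1/2})^{np}$.

Because $f$ does not depend on the spins in $S$,
\[
 \av f_-\le\av{fV(\sigma^1)V(\sigma^2)}_-=\av f\av V_-^2 .
\]
The Cauchy--Schwarz inequality, the bound $|R^-|\le|R_{12}|+n/N$
and~\eqref{eq:positive} give $\E_s\av f_-\le Cq_{2np}^{np}$. We conclude from
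$\norm{\av{\sigma_S}}_p\le\norm\Gamma_{2p}\norm Y_{2p}$.
\end{proof}

Write $m_e=\av{b_e}$, and let $K$ be the $M\times M$ covariance matrix
$K_{ef}=\av{b_eb_f}-m_em_f$. Then $|K_{ef}|\le1$. With $q=q_{16k}$,
Lemma~\ref{lem:spin} gives
\begin{equation}\label{eq:K}
 \norm{m_e}_{4k}\le Cq,\qquad
 \norm{K_{ef}}_{2k}\le Cq^{|e\triangle f|/2}.
\end{equation}
There are $O(N^3)$ pairs of edges with $|e\triangle f|=2$ and $O(N^4)$ pairs with
$|e\triangle f|=4$.

\section{Likelihood derivatives and the finite-volume bound}\label{sec:derivatives}

Set $P_s(X)=\E_sL(J,X)$, and let $\bE_s=\E_s\av\cdot$ be the joint expectation
over $J$ and $X$. We write $\norm\cdot_{\ell^1}$ for the sum of absolute values
over $X$, and $\partial_e=\partial/\partial J_e$.

The laws $\nu$ and $\gamma$ share $k-1$ moments. For smooth $f$ with polynomially
bounded derivatives, Taylor's formula therefore gives
\begin{equation}\label{eq:peano}
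 \int f\,d(\nu-\gamma)=\int wf^{(k)}\,d\gamma,\qquad
 w(x)=\frac1{\Phi'(x)}\int\frac{(y-x)_+^{k-1}}{(k-1)!}\,(\nu-\gamma)(dy).
\end{equation}
The function $w$ is even and continuous. It is also bounded: for $x$ to the right
of the support of $\nu$, we have
$|w(x)|\le\int_0^\infty t^{k-1}e^{-t^2/2}\,dt$. Taking $f=x^k$ shows that
$\int w\,d\gamma=\Delta/k!$. Consequently
$w_1(x)=\Phi'(x)^{-1}\int_x^\infty(w-\Delta/k!)\,d\gamma$ is bounded, and
\begin{equation}\label{eq:peano2}
 \int f\,d(\nu-\gamma)=\int\Bigl(\frac\Delta{k!}f^{(k)}+w_1f^{(k+1)}\Bigr)d\gamma .
\end{equation}

For $s<1$, put $u_s=w\,d\gamma/d\rho_s$. Since $d\gamma/d\rho_s\le(1-s)^{-1}$,
\begin{equation}\label{eq:weights}
 \norm{u_s}_\infty\le C(1-s)^{-1},\qquad \norm{u_s(J_e)}_4\le C(1-s)^{-3/4}.
\end{equation}
Each differentiation of the product of mixture laws replaces one more factor by
$\nu-\gamma$. By~\eqref{eq:peano}, we have the exact formula
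\begin{equation}\label{eq:derivative}
 \partial_s^nP_s=\E_s[LW_{n,s}],\qquad
 W_{n,s}=\sum_{e_1,\dots,e_n\text{ distinct}}\ \prod_{v=1}^nu_s(J_{e_v})\,
 \frac{\partial_{e_1}^k\cdots\partial_{e_n}^kL}L .
\end{equation}
In particular, $\norm{\partial_s^nP_s}_{\ell^1}\le\bE_s|W_{n,s}|$.

The first derivative has an orthogonal expansion in the replicas. Define
\[
 U_j(e)=\sum_{\ell_1<\dots<\ell_j}\ \prod_{i=1}^j\bigl(b_e(\sigma^{\ell_i})-m_e\bigr).
\]
Independence of the replicas gives
\begin{equation}\label{eq:orthogonal}
 \av{U_j(e)U_{j'}(f)}=\mathbf 1\{j=j'\}\binom rjK_{ef}^{\,j}.
\end{equation}
Adding $x$ to $J_e$ multiplies $G_J(\sigma)$ by $1+t(b_e(\sigma)-m_e)$, where
$t=\tanh(ax)/(1+m_e\tanh(ax))$. It thus multiplies $L$ by $\sum_jt^jU_j(e)$, and
\begin{equation}\label{eq:expansion}
 \frac{\partial_e^kL}L=a^k\sum_{j=1}^kp_j(m_e)U_j(e),\qquad
 p_j(m)=\frac{d^k}{dy^k}\Bigl(\frac{\tanh y}{1+m\tanh y}\Bigr)^j\Big|_{y=0}.
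\end{equation}
The $p_j$ are polynomials with $p_k=k!$. Also $p_1(0)=0$, because $k$ is even.

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Let $u$ be a bounded function and $q=q_{16k}$. For $2\le j\le k$,
H\"older's inequality, \eqref{eq:orthogonal} and~\eqref{eq:K} give
\begin{align}
 \bE_s\Bigl(a^k\sum_eu(J_e)p_j(m_e)U_j(e)\Bigr)^2
 &\le Ca^{2k}r^j\norm{u(J_e)}_4^2\sum_{e,f}\norm{K_{ef}}_{2j}^j\notag\\
 &\le C\norm{u(J_e)}_4^2\,N^{-k}r^j(N+N^2q^j)^2. \label{eq:component}
\end{align}
For $j=1$, use $|p_1(m)|\le C|m|$ and
$\norm{m_em_fK_{ef}}_2\le Cq^2\norm{K_{ef}}_6$. The resulting bound is at most
the right side of~\eqref{eq:component} for $j=2$.

Let $\mathcal B$ be the right side of~\eqref{eq:finite} without its constants.
Take $u=u_s$, sum over $j$, and use~\eqref{eq:weights}. This gives
$\bE_s|W_{1,s}|\le C(1-s)^{-3/4}\mathcal B$. Integration yields
\begin{equation}\label{eq:endpoint}
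 \norm{P_1-P_s}_{\ell^1}\le C(1-s)^{1/4}\mathcal B,\qquad 0\le s\le1 .
\end{equation}
The case $s=0$ is~\eqref{eq:finite}. For $k=4$ the term $(rq^2)^2$ can be
omitted, since total variation distance is at most one.
\end{proof}

\section{Pairing of the higher derivatives}\label{sec:pairing}

From now on we assume the hypotheses of Theorem~\ref{thm:threshold}, with
$0<\alpha<\infty$. Put $h=N^{-1/k}$ and $\eps=ra^2$. Then
\begin{equation}\label{eq:scales}
 \eps\asymp h^2,\qquad r^{-1/2}\le Ch,\qquad k!\,\eps^kM\longrightarrow\lambda^2,
\end{equation}
where the second relation uses $k\ge4$. Apply Proposition~\ref{prop:overlap} with
$\kappa=1/k$. After decreasing $\delta$, we have
\begin{equation}\label{eq:omega}
 q_p\le C_p\,\omega\quad(p\ge1),\qquad \omega=hN^{-\delta}.
\end{equation}
The quantity $\mathcal B$ in~\eqref{eq:endpoint} is now bounded.

\begin{lemma}[Bond cumulants]\label{lem:cumulant}
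Let $f_1,\dots,f_n$ be edges, not all equal, and let $F$ be the set of distinct
edges among them. Suppose that $m$ sites lie in exactly one edge of $F$. Then the
joint cumulant of $b_{f_1},\dots,b_{f_n}$ under $G_J$ has $L^p$ norm at most
$C_{n,p}\,\omega^{m/2}$, uniformly in $s$.
\end{lemma}

\begin{proof}
The cumulant is a derivative at zero of
\[
 \log\Bigl\langle\exp\sum_{f\in F}x_fb_f\Bigr\rangle
 =\sum_{f\in F}\log\cosh x_f
 +\log\Bigl(1+\sum_{\emptyset\ne A\subset F}\av{b_A}\prod_{f\in A}\tanh x_f\Bigr).
\]
This derivative involves every variable $x_f$. As $|F|\ge2$, it annihilates the
first sum. The cumulant is therefore a fixed linear combination of products
$\prod_j\av{b_{A_j}}$ with $\bigcup_jA_j=F$. Each $b_{A_j}$ equals
$\sigma_{S_j}$, where $S_j$ is the set of sites of odd degree in $A_j$. Each of
the $m$ sites belongs to some $S_j$. Apply H\"older's inequality,
Lemma~\ref{lem:spin} and~\eqref{eq:omega}.
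\end{proof}

A \emph{derivative sum of length $n$} is a function of $(J,X)$ of the form
\begin{equation}\label{eq:sum}
 \sum_{e_1,\dots,e_n\text{ distinct}}\ \prod_{v=1}^nu_v(J_{e_v})\,
 \frac{\partial_{e_1}^{d_1}\cdots\partial_{e_n}^{d_n}L}L,\qquad d_v\in\{k,k+1\},
\end{equation}
with bounded weights $u_v$. Let $W_n$ be the one with all $d_v=k$ and all
$u_v=1$. Let $\xi$ denote a standard normal variable.

\begin{lemma}[Pairing]\label{lem:pairing}
Fix derivative sums $W^1,\dots,W^p$ of lengths $n_1,\dots,n_p$, with weights
bounded by $\bar u$. Put $n=\sum_in_i$ and
$\mathfrak m=\E\prod_i\He_{n_i}(\xi)$. The following hold as $N\to\infty$,
uniformly in $s$ and in the weights.
\begin{enumerate}
\item[(a)] If some $d_v=k+1$, then $\bE_s\prod_iW^i\to0$.
\item[(b)] If all $d_v=k$, then
$|\bE_s\prod_iW^i|\le(\bar u\lambda)^n\mathfrak m+o(1)$.
\item[(c)] $\bE_s\prod_iW_{n_i}\to\lambda^n\mathfrak m$.
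\end{enumerate}
\end{lemma}

\begin{proof}
For $x^1,\dots,x^p\in\mathbb R^M$, independence of the replicas gives
\[
 \Bigl\langle\prod_{i=1}^p\frac{L(J+x^i,X)}{L(J,X)}\Bigr\rangle=e^{r\Psi},\qquad
 \Psi=\log\frac{Z(J+\sum_ix^i)\,Z(J)^{p-1}}{\prod_iZ(J+x^i)}.
\]
Call the $n$ summation indices \emph{slots}, and divide them into $p$
\emph{groups} according to their factor $W^i$. Slot $v$ carries an edge $e_v$. It
has $d_v$ \emph{legs}, one for each differentiation, and two \emph{ends}, the
smaller and larger sites of $e_v$. Let $d=\sum_vd_v$.

The derivative of $\Psi$ at zero along a set $B$ of legs vanishes if $B$ lies in
one group. Otherwise it is $a^{|B|}\kappa_B$, where $\kappa_B$ is the joint
cumulant of the corresponding bonds. Hence
\begin{equation}\label{eq:diagram}
 \bE_s\prod_iW^i=\sum_\pi\eps^{d/2}r^{-(d/2-|\pi|)}
 \sum_{(e_v)}\E_s\Bigl[\prod_vu_v(J_{e_v})\prod_{B\in\pi}\kappa_B\Bigr].
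\end{equation}
Here $\pi$ ranges over partitions of the legs in which each block meets at least
two groups, and the edges are distinct within each group. Fix $\pi$, and fix the
pattern of coincidences among the $2n$ ends. The number of such choices is
bounded. Each distinct site of the pattern can be chosen in at most $N$ ways.

Let $t_v\ge1$ be the number of blocks that meet slot $v$. Each block meets at
least two slots, so $2|\pi|\le\sum_vt_v$. By~\eqref{eq:scales}, the prefactor
in~\eqref{eq:diagram} is at most $C\prod_vh^{2d_v-t_v}$. We assign to each end of
$v$ the factor
\[
 h^{d_v-t_v/2}\le h^{k/2}=N^{-1/2}.
\]
A site shared by two ends then contributes at most $N\cdot N^{-1}=1$. A site
shared by three or more ends contributes at most $N^{-1/2}$.

Consider a site occupied by just one end, belonging to $v$. Each of the $t_v$
blocks that meet $v$ also meets another slot, whose edge does not contain this
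site. Lemma~\ref{lem:cumulant} and H\"older's inequality therefore supply a
factor $\omega^{t_v/2}$, simultaneously for all such sites. The contribution of
the site is at most
\[
 Nh^{d_v-t_v/2}\omega^{t_v/2}=Nh^{d_v}N^{-\delta t_v/2}\le N^{-\delta/2}.
\]
All remaining cumulants are bounded. Thus a pattern is negligible unless every
site is shared by exactly two ends.

Such a pattern has $n$ sites, and its contribution is at most
$CN^nh^dr^{-(d/2-|\pi|)}$. This tends to zero unless $d=kn$ and all blocks have
size two, which proves (a). In the remaining case the contribution is bounded,
and each $\kappa_B$ is an entry $K_{ef}$. If $e\ne f$ for some block,
Lemma~\ref{lem:cumulant} gives a further factor tending to zero.

The surviving terms therefore come from perfect matchings of the slots with no
pair inside a group. Matched slots carry the same edge, and different pairs carry
disjoint edges. By the Gaussian diagram formula there are $\mathfrak m$ such
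matchings. Each has $(k!)^{n/2}$ pairings of the legs and $(1+o(1))M^{n/2}$
choices of edges. Every block contributes $K_{ee}=1-m_e^2$, which is at most one
and tends to one in probability. The last relation in~\eqref{eq:scales} now gives
(b) and (c).
\end{proof}

By part (c), all moments of $W_1/\lambda$ converge to those of $\xi$. Expanding
the square and applying (c) to each term also gives
\begin{equation}\label{eq:hermite}
 \bE_0\bigl(W_n-\lambda^n\He_n(W_1/\lambda)\bigr)^2\longrightarrow0
 \qquad\text{for each }n.
\end{equation}

\section{Recovering the score from the replicas}\label{sec:score}

In this section the couplings are Gaussian. Integration by parts shows that
$\lambda\psi_N=\bE_0[W_1\mid X]$. We prove that this conditional expectation
asymptotically loses no variance.

The first step says that no small subspace carries a positive fraction of the
bond vector $b=(b_e)$. Its proof reveals a noisy copy of the configuration, a
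device familiar from pinning and stochastic localization; see~\cite{EAM}.

\begin{lemma}[Small subspaces]\label{lem:subspace}
Let $Q=Q(J)$ be a symmetric $M\times M$ matrix with $0\le Q\le I$ and
$\Tr Q\le\eps M$. Then $\E_G\av{b\cdot Qb}=o(N^2)$.
\end{lemma}

\begin{proof}
Fix $t>0$. Sample $\sigma$ from $G_J$ and put $y=\sigma+t^{-1/2}g$, where $g$ is
an independent standard Gaussian vector. Let $\sigma'$ be a conditionally
independent copy of $\sigma$ given $(J,y)$, and let $R'=\sigma\cdot\sigma'/N$. In
this proof $\E$ averages all these variables.

For fixed $J$, the relative entropy of the law of $(\sigma,\sigma')$ with respect
to $G_J\otimes G_J$ is the mutual information $I(\sigma;\sigma')$. This is at
most $I(\sigma;y)\le Nt/2$. The entropy inequality and the first estimate
in~\eqref{eq:overlap} give
\[
 cN\,\E|R'|^3\le Nt/2+\E_G\log\av{e^{cN|R_{12}|^3}}=Nt/2+o(N).
\]
For $\hat\sigma=\E[\sigma\mid J,y]$ and $\hat b=\E[b\mid J,y]$, it follows that
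\begin{equation}\label{eq:posterior}
 \E|\hat\sigma|^2=N\E R'\le N(Ct^{1/3}+o(1)),\qquad
 \E|\hat b|^2\le N^2\E R'^2\le N^2(Ct^{2/3}+o(1)).
\end{equation}

Let $B=B(J)$ be a symmetric $N\times N$ matrix with $0\le B\le I$ and
$\Tr B\le\eps N$. Then $\E|By|^2\le N+\eps N/t$, and
\[
 \E[\sigma\cdot B\sigma]=\E[\sigma\cdot By]=\E[\hat\sigma\cdot By]
 \le N(Ct^{1/6}+o(1)).
\]
The left side does not depend on $t$, so
\begin{equation}\label{eq:one-site}
 \E[\sigma\cdot B\sigma]=o(N).
\end{equation}

We repeat the argument with $z=(y_iy_j)_{i<j}$. Define an $M\times N$ matrix $A$
by $(Ax)_{ij}=g_ix_j+g_jx_i$. Then
\[
 z=b+t^{-1/2}A\sigma+t^{-1}(g_ig_j)_{i<j},
\]
and the three terms are orthogonal when we average over $g$. Direct computation
gives $\E_gA^{\mathsf T}A=(N-1)I$ and $\E_gAA^{\mathsf T}=2I$. Hence
$B=(N-1)^{-1}\E_g[A^{\mathsf T}Q^2A]$ satisfies $0\le B\le I$ and
$\Tr B\le\eps N$. By~\eqref{eq:one-site},
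\[
 \E|Qz|^2\le M+t^{-1}N\,\E[\sigma\cdot B\sigma]+t^{-2}\eps M=M+o(N^2).
\]
Together with~\eqref{eq:posterior}, this gives
$\E[b\cdot Qb]=\E[\hat b\cdot Qz]\le N^2(Ct^{1/3}+o(1))$. Let $t\downarrow0$.
\end{proof}

\begin{proposition}[The score is observable]\label{prop:observable}
We have $\bE_0(W_1/\lambda-\psi_N)^2\to0$.
\end{proposition}

\begin{proof}
Let $T=k!\,a^k\sum_eU_k(e)$. By~\eqref{eq:expansion} and~\eqref{eq:component}
with $u=1$, the $L^2$ norm of $W_1-T$ is at most
\[
 C\sum_{j=2}^{k-1}r^{-(k-j)/2}(1+N\omega^j)
 \le C\sum_{j=2}^{k-1}\bigl(h^{k-j}+N^{-j\delta}\bigr)\longrightarrow0 .
\]
It therefore suffices to prove that $\bE_0\Var(T\mid X)\to0$.

Given $X$, the couplings have density proportional to $e^{-\mathcal U}$, where
\[
 \mathcal U(J)=\tfrac12|J|^2-a\sum_{\ell=1}^rJ\cdot b(\sigma^\ell)+r\log Z(J),
 \qquad\nabla^2\mathcal U=I+\eps K .
\]
The Brascamp--Lieb inequality~\cite[Theorem~4.1]{BL} bounds $\Var(T\mid X)$ by
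the conditional expectation of $\nabla T\cdot(I+\eps K)^{-1}\nabla T$. We have
$\partial_fm_e=aK_{ef}$ and $\partial U_k(e)/\partial m_e=-(r-k+1)U_{k-1}(e)$.
With $U=(U_{k-1}(e))_e$, this gives
\[
 \nabla T=-k!\,(r-k+1)\,a^{k+1}KU .
\]
Let $K^\circ$ have entries $K_{ef}^{k-1}$, and put $Q=\eps K(I+\eps K)^{-1}$.
Averaging over the replicas with~\eqref{eq:orthogonal}, we find
\begin{equation}\label{eq:BL}
 \bE_0\Var(T\mid X)\le C\eps^k\,\E_G\Tr(QKK^\circ)\le CN^{-2}\,\E_G\Tr(QKK^\circ).
\end{equation}
Note that $0\le Q\le I$ and $\norm Q_F^2\le\Tr Q\le\eps M$, where $\norm\cdot_F$
is the Frobenius norm.

The matrix $QK$ is positive semidefinite, and the diagonal entries of $K^\circ$
lie in $[0,1]$. The diagonal of $K^\circ$ thus contributes at most
$\Tr(QK)\le\av{b\cdot Qb}$ to the trace. By Lemma~\ref{lem:subspace}, this has
expectation $o(N^2)$.

Let $O$ be the off-diagonal part of $K^\circ$. Since $QK=K-Q/\eps$,
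\[
 |\Tr(QKO)|\le\sum_{e\ne f}K_{ef}^k+\eps^{-1/2}M^{1/2}\norm O_F .
\]
For $k\le j\le2k$, the bounds~\eqref{eq:K} and~\eqref{eq:omega} give
\[
 \E_G\sum_{e\ne f}|K_{ef}|^j\le C(N^3\omega^j+N^4\omega^{2j})=o(N^2h^{j-k}).
\]
Taking $j=k$ and $j=2k-2$ shows that
$\E_G|\Tr(QKO)|=o(N^2)+o(N^2h^{k/2-2})$. This is $o(N^2)$ because $k\ge4$, so the
right side of~\eqref{eq:BL} tends to zero.
\end{proof}

\section{Convergence of the likelihood ratio}\label{sec:limit}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
First let $0<\alpha<\infty$, so that $\theta=\Delta\lambda/k!$. By
Lemma~\ref{lem:pairing}(c) and Proposition~\ref{prop:observable}, $\psi_N$
converges in law to $\xi$ under $P_0=P^G$. Its moments are bounded, by Jensen's
inequality. The Cauchy--Schwarz inequality and~\eqref{eq:hermite} then give
\begin{equation}\label{eq:observable-hermite}
 \bE_0|W_n-\lambda^n\He_n(\psi_N)|\longrightarrow0\qquad\text{for each }n.
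\end{equation}

To compute $\partial_s^nP_s$ at $s=0$, apply~\eqref{eq:peano2} to each of the $n$
edges. The result is $\E_0[L\widetilde W_n]$, where $\widetilde W_n$ is
$(\Delta/k!)^nW_n$ plus $2^n-1$ derivative sums, each with some $d_v=k+1$. Those
sums tend to zero in $L^2$ by Lemma~\ref{lem:pairing}(a).
By~\eqref{eq:observable-hermite},
\begin{equation}\label{eq:coefficients}
 \bigl\|\partial_s^nP_s|_{s=0}-\theta^n\He_n(\psi_N)P_0\bigr\|_{\ell^1}\longrightarrow0 .
\end{equation}

Fix $s<1$. Apply Lemma~\ref{lem:pairing}(b) to two copies of the sum
in~\eqref{eq:derivative}, for which $\mathfrak m=n!$. With~\eqref{eq:weights},
this gives
\[
 \limsup_{N\to\infty}\ \sup_{0\le s'\le s}\norm{\partial_{s'}^nP_{s'}}_{\ell^1}
 \le\Bigl(\frac C{1-s}\Bigr)^n\sqrt{n!},
\]
where $C$ does not depend on $n$. Taylor's formula and~\eqref{eq:coefficients}
imply
\[
 \limsup_{N\to\infty}\bE_0\Bigl|\frac{P_s}{P_0}
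 -\sum_{j=0}^{n-1}\frac{(s\theta)^j}{j!}\He_j(\psi_N)\Bigr|
 \le\frac1{\sqrt{n!}}\Bigl(\frac C{1-s}\Bigr)^n .
\]
The right side tends to zero as $n\to\infty$. The Hermite generating series
converges locally uniformly, and $\psi_N$ is tight. Hence
$P_s/P_0-\exp(s\theta\psi_N-s^2\theta^2/2)\to0$ in $P_0$-probability.
By~\eqref{eq:endpoint}, $\bE_0|P_1/P_0-P_s/P_0|\le C(1-s)^{1/4}$ uniformly in
$N$. Letting $s\uparrow1$ proves~\eqref{eq:LAN} under $P^G$.

The likelihood ratio thus converges in law to $e^{\theta\xi-\theta^2/2}$, which
is positive and has mean one. Le Cam's lemmas~\cite[Chapter~6]{vdV} give mutual
contiguity, the statement~\eqref{eq:LAN} under $P^\nu$, and the limit
$\mathcal N(\theta,1)$ for $\psi_N$ under $P^\nu$. By bounded convergence,
\[
 \TV(P^\nu,P^G)=\bE_0(1-P_1/P_0)_+\longrightarrow
 \E\bigl(1-e^{\theta\xi-\theta^2/2}\bigr)_+=2\Phi(|\theta|/2)-1 .
\]

Finally, discarding replicas cannot increase total variation distance. For
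$\alpha=0$ or $\alpha=\infty$, compare with $\lfloor\alpha'N^{1-2/k}\rfloor$
replicas, and let $\alpha'$ tend to zero or to infinity.
\end{proof}

The restriction~\eqref{eq:range} is needed for the sites with a single end in
Lemma~\ref{lem:pairing}, whose contribution we control only when
$Nq_p^{\,k}\to0$. Whether the threshold is still $N^{1-2/k}$ at a fixed $\beta>1$
remains open.

\end{document}
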